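\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\newcommand{\E}{\mathbf{E}\,}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\pa}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{Sharp Rates for Nearest-Neighbor Weights in Space-Filling Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A design that fills the output manifold of a computer model can be built by weighting $N$ independent parameter samples and resampling them. The weights can be computed exactly from the Jacobian of the model, or estimated from the distance between each output and its $k$th nearest neighbor. The estimated weights were introduced as a fallback for models without derivatives. In this paper, we determine their expected Kantorovich--Rubinstein error up to constant factors, for smooth one-to-one models with nonsingular derivative and Lipschitz densities bounded away from zero. On a box with $m$ parameters, the result covers every $k$ up to a fixed fraction of $N$, and for $m\le 2$ the estimated weights can be more accurate than the exact ones. For $m=1$ the best $k$ is of order $N^{1/3}$, and the error is $N^{-2/3}$ instead of $N^{-1/2}$. For $m=2$ the best $k$ is of order $\sqrt{\log N}$, and the error is $N^{-1/2}(\log N)^{1/4}$ instead of $N^{-1/2}(\log N)^{1/2}$. For $m\ge3$ a bounded $k$ is best, and the two kinds of weights have the same rate. With two periodic parameters and slightly more smoothness, $k\approx\log N$ gives the error $\sqrt{(\log\log N)/N}$. The equally weighted design has the same rates at every iteration, provided that the perturbation step is held fixed and the resampling is done in order along a space-filling curve.
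\end{abstract}

\section{Introduction}\label{sec:intro}

A deterministic computer model is a map $f$ from an $m$-dimensional parameter set $\pa$ to $\R^n$, and its possible behaviors form a manifold $\M=f(\pa)$. When $f$ is strongly nonlinear, parameters spread evenly over $\pa$ may reveal only a small part of $\M$. Rhee, Zhou and Qiu \cite{RZQ} therefore proposed to choose the parameters so that the \emph{outputs} follow a prescribed distribution. Their method repeatedly draws $N$ parameters, runs the model, and resamples the parameters with suitable weights.

They give two versions of the weights. One is the exact likelihood ratio, which requires the Jacobian of $f$. The other replaces the Jacobian by the volume of the smallest ball around an output that contains $k$ other outputs. The second version is analyzed as an approximation of the first. This requires $k$ to be larger than $\sqrt N$, and leads to an error bound of about $N^{-1/(2m+2)}$, far above the bound for the exact weights. Their experiment, on the other hand, succeeds with $k=5$. We ask whether the estimated weights are really less accurate than the exact ones, and how $k$ should be chosen.

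A simple example shows why the answer is not clear. Let $f$ trace a circle at constant speed, and let both the sampling distribution and the target be uniform. The exact weights are all equal. An arc that receives too many samples by chance thus receives too much mass, and the error is of order $N^{-1/2}$. The nearest-neighbor weights react to this accident: the samples on a crowded arc are close together, so each gets less weight. The estimation error of the weights works against the sampling error. An analysis that bounds the two errors separately cannot see this.

In this paper, we show that the cancellation reduces the variance on large scales by a factor of exactly order $k$. Its price is a bias at the boundary of $\M$, and the absence of any correction on scales below the neighbor distance. Balancing these effects gives the following orders for the expected Kantorovich--Rubinstein error.
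\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Parameter set & Exact weights & Nearest-neighbor weights & Best $k$\\
\hline
interval & $N^{-1/2}$ & $N^{-2/3}$ & $N^{1/3}$\\
rectangle & $N^{-1/2}(\log N)^{1/2}$ & $N^{-1/2}(\log N)^{1/4}$ & $\sqrt{\log N}$\\
two-dimensional torus & $N^{-1/2}(\log N)^{1/2}$ & $N^{-1/2}(\log\log N)^{1/2}$ & $\log N$\\
box, $m\ge3$ & $N^{-1/m}$ & $N^{-1/m}$ & $1$\\
\hline
\end{tabular}
\end{center}
Each entry is an upper and a lower bound. We assume that $f$ is a smooth embedding and that the densities are Lipschitz and positive, with one more derivative on the torus. The optimization is over $k\le c_0N$ on a box and over $k\le\sqrt N$ on the torus. All four examples in \cite{RZQ} have $m=2$, where the exact weights are subject to the logarithmic loss found by Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. The estimated weights remove part of this loss.

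Our comparison is between these two weighting rules. No measure with $N$ atoms has error of smaller order than $N^{-1/m}$, and weights computed from Voronoi cells attain that order when one can integrate the target over the cells. The nearest-neighbor weights use only distances between outputs. Our lower bounds show how close they can come to this limit.

Section~\ref{sec:formulation} defines the weights and the algorithm and discusses earlier work. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:examples} applies them to the models of \cite{RZQ}. An appendix contains the elementary volume estimates.

\section{Mathematical Formulation and Algorithm Description}\label{sec:formulation}

Section~\ref{subsec:math} introduces the two weighted samples that we compare. Section~\ref{subsec:alg} turns them into designs and explains the idea of the analysis.

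\subsection{Mathematical Formulation}\label{subsec:math}

Let $\pa$ be a box in $\R^m$ or a flat torus, and let $f:\pa\to\R^n$ be one-to-one. The target on $\M$ is a probability measure with density $\mu$ with respect to the $m$-dimensional Hausdorff measure. By the area formula, the corresponding measure $\xi$ on $\pa$ has Lebesgue density
\[
\rho=(\mu\circ f)\,J,\qquad J=\sqrt{\det(Df^TDf)}.
\]
Let $X_1,\dots,X_N$ be independent samples from a density $u$ on $\pa$, and put $Y_i=f(X_i)$. Let $\hat r_i$ be the distance from $Y_i$ to the $k$th nearest of the other outputs. (In \cite{RZQ} a point counts as its own neighbor, which shifts $k$ by one.) The two weighted samples are
\begin{equation}\label{eq:weights}
\tilde\xi=\frac{\sum_i (\rho/u)(X_i)\,\delta_{X_i}}{\sum_i(\rho/u)(X_i)},
\qquad
\check\xi=\frac{\sum_i\mu(Y_i)\,\hat r_i^m\,\delta_{X_i}}{\sum_i\mu(Y_i)\,\hat r_i^m}.
\end{equation}
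We call the weights of $\tilde\xi$ \emph{exact}. When $u=\rho$, the measure $\tilde\xi$ is the empirical measure of an independent sample from the target itself.

That estimating a known sampling density can improve importance sampling is an established idea. Henmi, Yoshida and Eguchi \cite{HYE} showed it for parametric estimates. Delyon and Portier \cite{DP} showed that kernel estimates can integrate a smooth function faster than $N^{-1/2}$. Leluc, Portier, Segers and Zhuman \cite{LPSZ} obtain optimal integration rates from Voronoi cells, using integrals against the target. For fixed $k$, sums of nearest-neighbor volumes satisfy laws of large numbers and central limit theorems \cite{BPY,PY}. Berrett, Samworth and Yuan \cite{BSY} showed, for entropy estimation, that the extra variance caused by the neighbors disappears as $k\to\infty$. These works treat one integral or functional at a time. We need the exact order of the variance in $k$, at all spatial frequencies and up to the boundary.

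Later work on filling output spaces includes the sequential designs of \cite{WGKJ} and the nearest-neighbor resampler of \cite{BBT}, which is analyzed in the limit of infinitely many samples. That small variance on large scales improves planar matching is known for hyperuniform point processes; see \cite{LY}. Proposition~\ref{prop:key} shows that the nearest-neighbor weights suppress this variance only partly. We know of no earlier sharp transport rate for $\check\xi$ as a function of $k$.

We measure errors by the Kantorovich--Rubinstein distance
\[
\W_1(\nu,\xi)=\sup\{\nu g-\xi g:\ \|g\|_\Lip\le1\},\qquad \nu g=\int g\,d\nu .
\]
Under our assumptions $f$ is bi-Lipschitz, so all results hold equally for the output distributions on $\M$.

\subsection{Algorithm Description}\label{subsec:alg}

Algorithm~\ref{alg} is the method of \cite{RZQ}, without the optional truncation of the sampling density and with one change. Independent resampling would add fresh sampling noise. We use instead systematic resampling along a Hilbert curve, an idea from the particle filtering literature; see Gerber, Chopin and Whiteley \cite{GCW}. As in the analysis of \cite{RZQ}, the design $\hat\xi^{[j]}$ is recorded after resampling.

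The perturbation step uses a constant $q\in(0,1)$ and a probability kernel $\tilde\zeta_h(\cdot\,;x')$ of bandwidth $h$, which is reflected at the boundary of a box and wrapped around a torus.

\begin{algorithm}
\caption{Space-filling algorithm with ordered resampling}\label{alg}
\begin{algorithmic}
\State $u\gets$ the uniform density on $\pa$;
\For{$j=0,1,2,\dots$}
\State Draw $X_1,\dots,X_N$ independently from $u$, and relabel them in Hilbert-curve order;
\State Compute the weights $G_1,\dots,G_N$ of $\check\xi$, or of $\tilde\xi$, and put $S_i=G_1+\dots+G_i$, $S_0=0$;
\State $\hat\xi^{[j]}\gets N^{-1}\sum_i(\lfloor NS_i\rfloor-\lfloor NS_{i-1}\rfloor)\,\delta_{X_i}$;
\State $u\gets q/\mathrm{vol}(\pa)+(1-q)\int\tilde\zeta_h(\cdot\,;x')\,\hat\xi^{[j]}(dx')$;
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis rests on the following observation. A sample at $z$ affects the total weight in two ways. It brings its own weight, the size $V(z)$ of its nearest-neighbor ball. It also shrinks the balls that contain it, whose centers fill a region of size $R(z)$. In units of the expected number of samples, both $V(z)$ and $R(z)$ equal $k+O(\sqrt k)$. For a Poisson sample, Lemma~\ref{lem:identity} turns this picture into an identity: the error is a stochastic integral of $(V-R)/k$, up to a negligible term. With exact weights the integrand would be $1$. This accounts for the factor $1/k$ in the variance.

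\section{Consistency and Convergence Analysis}\label{sec:results}

We use the following assumptions.
\begin{itemize}
\item[A1.] $f$ is $C^2$ and one-to-one on $\pa$, and $Df$ has rank $m$ at every point.
\item[A2.] $\mu\circ f$ and $u$ are Lipschitz and bounded away from zero.
\item[A3.] $\pa$ is a two-dimensional flat torus, $f$ is $C^3$, and $u$ is $C^2$.
\end{itemize}
The constants $c,C,c_0,N_0$, and those implicit in $\asymp$ and $O(\cdot)$, are positive and do not depend on $N$ or $k$. They depend on $\pa$, $f$ and $\mu$, and on $u$ only through upper bounds for $\|1/u\|_\infty$, $\|u\|_\Lip$ and, under A3, $\|u\|_{C^2}$. Let
\[
\alpha(N)=\begin{cases}N^{-1/2}&\text{if }m=1,\\ N^{-1/2}(\log N)^{1/2}&\text{if }m=2,\\ N^{-1/m}&\text{if }m\ge3.\end{cases}
\]

\begin{theorem}\label{thm:box}
Let $\pa$ be a box, and assume A1 and A2. For $N\ge N_0$ and $1\le k\le c_0N$,
\[
\E\W_1(\check\xi,\xi)\asymp\Big(\frac kN\Big)^{1/m}+\frac{\alpha(N)}{\sqrt k},
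\qquad\text{whereas}\qquad
\E\W_1(\tilde\xi,\xi)\asymp\alpha(N).
\]
\end{theorem}

\begin{theorem}\label{thm:torus}
Assume A1--A3. For $N\ge N_0$ and $1\le k\le\sqrt N$,
\[
\E\W_1(\check\xi,\xi)\asymp\sqrt{\frac1N\Big(\log k+\frac{\log N}{k}\Big)},
\qquad\text{whereas}\qquad
\E\W_1(\tilde\xi,\xi)\asymp\sqrt{\frac{\log N}{N}}.
\]
\end{theorem}

\begin{theorem}\label{thm:alg}
Fix $q$ and $h$, and let $f$, $\mu$, $N$ and $k$ be as in Theorem~\ref{thm:box} or Theorem~\ref{thm:torus}. Let the kernel be Lipschitz in the first case and $C^2$ in the second, uniformly in its center. For either choice of weights, the corresponding two-sided estimate holds for $\E\W_1(\hat\xi^{[j]},\xi)$ at every iteration $j\ge0$ of Algorithm~\ref{alg}. The constants may depend on $q$, $h$ and the kernel, but not on $j$.
\end{theorem}

The proofs are given in Section~\ref{sec:proofs}. We first comment on the statements.

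Minimizing over $k$ gives the table in Section~\ref{sec:intro}. On a box, the estimated weights have a strictly better rate than the exact weights precisely when $m=1$ and $1\ll k\ll\sqrt N$, or when $m=2$ and $1\ll k\ll\log N$. In these ranges they also beat an independent sample from the target. A fixed $k$ matches the exact weights in every dimension.

Lemma 3 of \cite{RZQ} takes $k\approx N^{(m+2)/(2m+2)}$. For this choice Theorem~\ref{thm:box} gives the order $N^{-1/(2m+2)}$. The exponent in that lemma is therefore correct for its value of $k$, and the slow rate comes entirely from using too many neighbors.

Each term in the theorems has its own source. The term $\alpha(N)/\sqrt k$ is the noise that survives on large scales. The term $(k/N)^{1/m}$ arises because balls near the boundary of $\M$ are partly empty, which inflates the weights there. Without a boundary this term disappears and a smaller one becomes visible. Inside a ball with $k$ samples the weights are nearly constant, so these samples still pay the usual planar matching cost. This is the term $\log k$.

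\section{Proofs}\label{sec:proofs}

An affine change of parameters affects only the constants. We may thus take $\pa=[0,1/2]^m\subset\T^m=\R^m/\mathbb Z^m$ or $\pa=\T^m$. Throughout, A1 and A2 hold, $k\le c_0N$ and $N\ge N_0$, where $c_0$ is small and $N_0$ is large. Put
\[
r=(k/N)^{1/m},\qquad L=2k+\log^2N,\qquad U(dx)=u(x)\,dx,\qquad \Lambda=NU .
\]
For $x,z\in\pa$, define
\[
d(x,z)=|f(x)-f(z)|,\qquad B(x,t)=\{z\in\pa:d(x,z)\le t\},\qquad v(x,z)=\Lambda\big(B(x,d(x,z))\big).
\]
By A1 and compactness, $f$ is bi-Lipschitz. Hence $U(B(x,t))\asymp t^m$ for $t\le\operatorname{diam}\M$, and $v(x,z)\asymp Nd(x,z)^m\asymp v(z,x)$.

For a finite configuration $\Pi$, let $T_j(x,\Pi)$ be the $j$th smallest of the numbers $v(x,z)$, $z\in\Pi$. We put $T_0=0$, and $T_j=\infty$ if there are fewer than $j$ points. Define
\[
V(x,\Pi)=\min\{T_k(x,\Pi),L\},\qquad F(g)=F(g,\Pi)=\frac1k\sum_{x\in\Pi}g(x)\,V(x,\Pi-\delta_x).
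\]
Thus $V$ measures a nearest-neighbor ball by the expected number of samples in it. Because of the truncation, $F(g)$ depends only on the points within distance $C(L/N)^{1/m}$ of the support of $g$. The theorems rest on the following moment estimates.

\begin{proposition}\label{prop:key}
Let $\Pi$ be a Poisson process with intensity measure $\Lambda$, and let $g:\pa\to\R$ be Lipschitz.
\begin{itemize}
\item[(i)] $\E(F(g)-\Lambda g)^2\le CN\big(k^{-1}\|g\|_2^2+r\|g\|_\infty^2+\min\{\|g\|_\infty,r\|g\|_\Lip\}^2\big)$. If $\Lambda g=0$, then $\E F(g)=0$.
\item[(ii)] Suppose that $g$ vanishes within a fixed positive distance of $\partial\pa$, and that $r\sqrt k\le c$. Then, with constants depending also on that distance,
\[
\Var F(g)\ge\frac Nk\big(c\|g\|_2^2-Cr^2\|g\|_\Lip^2\big).
\]
\item[(iii)] $\E(F(g)-\E F(g))^4\le3(\Var F(g))^2+CNL^3k^{-2}\|g\|_\infty^4$.
\end{itemize}
\end{proposition}

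We begin with the geometric input, which is proved in the appendix. Let $\Gamma_m$ be the volume of the unit ball, and let $\ell(x)$ be the distance from $x$ to $\partial\pa$, with $\ell=\infty$ on the torus. Put
\[
\kappa(x)=\Gamma_m u(x)/J(x),\qquad \theta(x,t)=t+\min\{1,t^2/\ell(x)^2\}.
\]
Then $\theta(x,\lambda t)\le\max\{1,\lambda^2\}\theta(x,t)$, and $\int_\pa(\theta(x,r)+\theta(x,r)^2)\,dx\le Cr$.

\begin{lemma}\label{lem:geometry}
There is $t_0>0$ such that the following hold for $0<t\le t_0$.
\begin{itemize}
\item[(i)] $U(B(x,t))$ is continuous and strictly increasing in $t$, and it equals $\kappa(x)t^m(1+O(\theta(x,t)))$. Under A3 it equals $\kappa(x)t^m(1+O(t^2))$.
\item[(ii)] $U(B(x,t))\le(1+Ct)\kappa(x)t^m$. If $\ell(x)\le ct$, then $U(B(x,t))\le\frac34\kappa(x)t^m$.
\item[(iii)] For $0\le s\le L$,
\[
\big|\Lambda\{x:v(x,z)\le s\}-s\big|\le Cs(1+s/k)^2\theta(z,r).
\]
If $0<d(y,z)\le t_0$ and $\pa_{z,y}=\{x:\langle f(x)-f(z),f(y)-f(z)\rangle\ge0\}$, the same bound holds for $|\Lambda\{x\in\pa_{z,y}:v(x,z)\le s\}-s/2|$.
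\end{itemize}
\end{lemma}

By (i), the image of $\Lambda$ under $v(x,\cdot)$ is Lebesgue measure on an interval $[0,cN]$ that contains $[0,L]$. Under the Poisson law, the numbers $T_j(x)$ below $L$ are therefore the arrival times $\gamma_j$ of a unit-rate Poisson process. Write $\pi_j(s)=e^{-s}s^j/j!$, with $\pi_{-1}=0$, so that $\pi_{k-1}$ is the density of $\gamma_k$. Chernoff's bound gives
\begin{equation}\label{eq:tail}
\P(\gamma_k\le s)\le\varepsilon(s)^2\ \ (s\le k),\qquad
\P(\gamma_k>s)\le\varepsilon(s)^2\ \ (s\ge k),\qquad
\varepsilon(s)=\exp\Big(-\frac{(s-k)^2}{4(s+k)}\Big).
\end{equation}
We have $\varepsilon(s)\le e^{-s/24}$ for $s\ge2k$. In particular $\varepsilon(L)$ is smaller than every fixed power of $1/N$ for large $N$. We call such quantities \emph{negligible}.

Integrating by parts in Lemma~\ref{lem:geometry}(iii) gives, for a $C^1$ function $\psi\ge0$,
\begin{equation}\label{eq:parts}
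\int_{\{v(x,z)\le L\}}\psi(v(x,z))\,\Lambda(dx)\le\int_0^L\psi(s)\,ds+C\theta(z,r)[\psi],
\end{equation}
where $[\psi]=L(1+L/k)^2\psi(L)+\int_0^Ls(1+s/k)^2|\psi'(s)|\,ds$. If the integral on the left is restricted to $\pa_{z,y}$, the first term on the right is halved. We will use
\begin{equation}\label{eq:brackets}
\int_0^\infty\varepsilon(s)\,ds\le C\sqrt k,\qquad[\varepsilon]\le Ck,\qquad[\pi_{k-1}]+[\pi_k]\le C\sqrt k .
\end{equation}
The first two bounds follow from the formula for $\varepsilon$, which is unimodal. The last follows from $s\pi_j'(s)=(j-s)\pi_j(s)$.

We also use three standard facts about Poisson processes \cite{Last,LP}. The first is Mecke's formula
\[
\E\sum_{z\in\Pi}H(z,\Pi-\delta_z)=\int\E H(z,\Pi)\,\Lambda(dz),
\]
together with its version for pairs of points. To state the others, let $D_yG(\Pi)=G(\Pi+\delta_y)-G(\Pi)$, and define the Skorokhod integral of a bounded $H$ by
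\[
\mathcal S(H)=\sum_{z\in\Pi}H(z,\Pi-\delta_z)-\int H(z,\Pi)\,\Lambda(dz).
\]
Expanding the square and applying Mecke's formula gives
\begin{equation}\label{eq:isometry}
\E\mathcal S(H)^2=\E\int H(z)^2\,\Lambda(dz)+\E\iint D_yH(z)\,D_zH(y)\,\Lambda(dy)\Lambda(dz).
\end{equation}
Finally, keeping only the second term of the Fock space expansion of a square-integrable $G$ gives
\begin{equation}\label{eq:fock}
\Var G\ge\frac12\iint(\E D_yD_zG)^2\,\Lambda(dy)\Lambda(dz).
\end{equation}

The next lemma is the identity announced in Section~\ref{subsec:alg}. A nearest-neighbor ball is a stopping set, and the use of Skorokhod integrals for the volumes of such sets appears in Privault \cite{Privault}. Put
\[
I(x,z)=\one\{v(x,z)<V(x)\},\qquad \mathcal E(x)=\big(k-\#\{z\in\Pi:v(x,z)<L\}\big)_+ .
\]

\begin{lemma}\label{lem:identity}
Almost surely,
\[
k\,(F(g)-\Lambda g)=\mathcal S(H)-\int g\,\mathcal E\,d\Lambda,
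\qquad H(z)=g(z)V(z)-\int g(x)I(x,z)\,\Lambda(dx).
\]
\end{lemma}

\begin{proof}
Fix $x$. We have $\int I(x,z)\,\Lambda(dz)=V(x)$. Almost surely there are no ties below $L$. Then a point $z\in\Pi$ satisfies $I(x,z,\Pi-\delta_z)=1$ exactly when $v(x,z)<L$ and $z$ is among the $k$ points nearest to $x$. Hence $\mathcal S(I(x,\cdot))=k-\mathcal E(x)-V(x)$. By the definition of $F$,
\[
k\,(F(g)-\Lambda g)=\mathcal S(gV)+\int g(x)(V(x)-k)\,\Lambda(dx).
\]
Substitute the expression for $V(x)-k$, and exchange $\mathcal S$ with the integral over $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
(i) Mecke's formula gives $\E F(g)=k^{-1}\E\min\{\gamma_k,L\}\cdot\Lambda g$, which proves the last assertion. Write $\|\cdot\|$ for the norm in $L^2(\P)$. Since $\|\mathcal E(x)\|\le k\varepsilon(L)$, the last term in Lemma~\ref{lem:identity} is negligible relative to $\|g\|_\infty$. It remains to bound the two terms of \eqref{eq:isometry}.

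For the first term, put $R(z)=\int I(x,z)\,\Lambda(dx)$ and write
\[
H(z)=g(z)(V(z)-R(z))+\int(g(z)-g(x))\,I(x,z)\,\Lambda(dx).
\]
Clearly $\|V(z)-k\|\le\sqrt k$. By \eqref{eq:tail}, the difference $I(x,z)-\one\{v(x,z)\le k\}$ has norm at most $\varepsilon(v(x,z))$, and it vanishes when $v(x,z)\ge L$. Minkowski's inequality, Lemma~\ref{lem:geometry}(iii), \eqref{eq:parts} and \eqref{eq:brackets} give
\[
\|R(z)-k\|\le C\sqrt k+Ck\,\theta(z,r).
\]
Next, let $g_*=\min\{\|g\|_\infty,r\|g\|_\Lip\}$. Then $|g(z)-g(x)|\le Cg_*(1+v(x,z)/k)$. Also $\|I(x,z)\|\le e^{-v(x,z)/24}$ when $v(x,z)\ge2k$, and $\Lambda\{x:v(x,z)\le s\}\le Cs$. So the integral in the expression for $H(z)$ has norm at most $Ckg_*$. Altogether,
\begin{equation}\label{eq:diagonal}
\E\int H^2\,d\Lambda\le CN\big(k\|g\|_2^2+k^2r\|g\|_\infty^2+k^2g_*^2\big).
\end{equation}

For the second term, let $\Delta(x)=V(x)-\min\{T_{k-1}(x),L\}$ be the last spacing. It is stochastically dominated by a standard exponential variable. A new point $y$ changes $V(x)$ only if $I(x,y)=1$, and then lowers it by at most $\Delta(x)$. Therefore
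\[
|D_yH(z)|\le\int|g(x)|\,I(x,y)\,\Theta_z(dx),
\]
where
\[
\Theta_z(dx)=\Delta(z)\,\delta_z(dx)+\one\{V(x)-\Delta(x)\le v(x,z)<V(x)\}\,\Lambda(dx).
\]
The measure $\Theta_z$ is carried by $\{x:v(x,z)\le V(x)\}$. Its integral over $z$ against $\Lambda$ is $2\Delta(x)\Lambda(dx)$.

Multiply the bounds for $D_yH(z)$ and $D_zH(y)$, using variables $x$ and $x'$ respectively. The integrand vanishes unless $v(x,y)\le V(x)$ and $v(x',y)\le V(x')$. By the triangle inequality, this forces the event
\[
\Omega(x,x')=\big\{Nd(x,x')^m\le C\max\{V(x),V(x')\}\big\}.
\]
Integrating out $y$ and $z$ and applying H\"older's inequality, we bound the second term of \eqref{eq:isometry} by
\[
4\iint|g(x)g(x')|\,\E\big[\Delta(x)\Delta(x')\one_{\Omega(x,x')}\big]\,\Lambda(dx)\Lambda(dx')
\le C\iint g(x)^2\,\P(\Omega(x,x'))^{1/2}\,\Lambda(dx)\Lambda(dx').
\]
By \eqref{eq:tail}, $\int\P(\Omega(x,x'))^{1/2}\Lambda(dx')\le Ck$. So this term is at most $CNk\|g\|_2^2$. Adding \eqref{eq:diagonal} and dividing by $k^2$ proves (i).

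(ii) Let $y$ lie in the support of $g$, and let $z\ne y$ satisfy $\max\{v(y,z),v(z,y)\}\le k/10$. For each $y$, these points $z$ have $\Lambda$-measure of order $k$. We have $d(y,z)\le Cr$ and $\theta(y,r)+\theta(z,r)\le Cr$. By Mecke's formula,
\[
k\,\E D_yD_zF(g)=g(y)\,\E D_zV(y)+g(z)\,\E D_yV(z)+\int g(x)w(x)\,\Lambda(dx),
\]
where $w(x)=\E D_yD_zV(x)$. Now $V(x)=\int_0^L\one\{n_s<k\}\,ds$, where $n_s=\#\{x'\in\Pi:v(x,x')\le s\}$ is Poisson with mean $s$. With $v_*=\max\{v(x,y),v(x,z)\}$, this gives
\begin{align*}
\E D_zV(y)&=-\int_{v(y,z)}^L\pi_{k-1}(s)\,ds,\\
w(x)&=\one\{v_*<L\}\int_{v_*}^L(\pi_{k-1}-\pi_{k-2})(s)\,ds=\one\{v_*<L\}\big(\pi_{k-1}(v_*)-\pi_{k-1}(L)\big).
\end{align*}
Chernoff's bound gives $\P(\gamma_k\le k/10)\le(e^{0.9}/10)^k<0.246$. So both $\E D_zV(y)$ and $\E D_yV(z)$ lie in $[-1,-3/4]$.

If $d(x,y)\ge d(x,z)$, then $v_*=v(x,y)$ and $x\in\pa_{y,z}$. Otherwise $v_*=v(x,z)$ and $x\in\pa_{z,y}$. The half-space version of \eqref{eq:parts}, with \eqref{eq:brackets}, therefore gives
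\[
\int w\,d\Lambda\le\tfrac12+\tfrac12+Cr\sqrt k\le\tfrac54 .
\]
Since $(1+s/k)\pi_{k-1}(s)=\pi_{k-1}(s)+\pi_k(s)$ and $\pi_{k-1}(L)$ is negligible, the same argument gives $\int(1+v_*/k)|w|\,d\Lambda\le C$. Replacing $g(z)$ and $g(x)$ by $g(y)$ thus costs at most $Cr\|g\|_\Lip$. The resulting coefficient of $g(y)$ is at most $-\frac32+\frac54=-\frac14$. Hence
\[
k^2(\E D_yD_zF(g))^2\ge\tfrac1{32}g(y)^2-Cr^2\|g\|_\Lip^2 .
\]
Integrating over these pairs in \eqref{eq:fock} proves (ii).

(iii) Partition $\pa$ into $O(N/L)$ cubes $Q$ with side of order $(L/N)^{1/m}$, and let $S_Q=F(g\one_Q)-\E F(g\one_Q)$. These variables have a dependency graph of bounded degree. A joint cumulant of four of them vanishes unless the cubes form a connected set in this graph. So the fourth cumulant of $F(g)$ is at most $C(N/L)\max_Q\E S_Q^4$ in absolute value. Write
\[
F(g\one_Q)=\sum_{x\in\Pi\cap Q}g(x)+\frac1k\sum_{x\in\Pi\cap Q}g(x)\big(V(x,\Pi-\delta_x)-k\big).
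\]
The first sum has centered fourth moment at most $CL^2\|g\|_\infty^4$. By H\"older's inequality and Mecke's formula, the fourth moment of the second term is at most
\[
\frac{\|g\|_\infty^4}{k^4}\int_Q\E\big[(\Pi(Q)+1)^3(V(x)-k)^4\big]\Lambda(dx)\le C\|g\|_\infty^4\frac{L^4}{k^2}.
\]
As $L\ge k$, this proves (iii).
\end{proof}

Three more lemmas connect the proposition to the theorems. The first is a standard way to pass to a sample of fixed size.

\begin{lemma}\label{lem:transfer}
Let $Q\subset\pa$ satisfy $U(Q)\le1/2$, and consider only variables and events determined by the points in $Q$. The mean of a nonnegative variable under $N$ independent samples from $U$ is at most $C$ times its Poisson mean. For every $p>0$ there is $p'>0$ such that, for large $N$, every event of Poisson probability at least $p$ has probability at least $p'$ under the independent samples.
\end{lemma}

\begin{proof}
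Given the number $i$ of points in $Q$, the two laws agree. Their likelihood ratio is $\pi_{N-i}(N-NU(Q))/\pi_N(N)$. By Stirling's formula it is at most $C$, and it is bounded below when $|i-NU(Q)|\le\sqrt{2N/p}$. By Chebyshev's inequality, the last condition fails with Poisson probability at most $p/2$.
\end{proof}

For the independent samples, let $V_i=V(X_i,\sum_{l\ne i}\delta_{X_l})$ and define
\[
\check\nu=\frac{\Gamma_m}k\sum_i\mu(Y_i)\hat r_i^m\delta_{X_i},\qquad
\nu=\frac1N\sum_i\frac\rho u(X_i)\frac{V_i}k\,\delta_{X_i},\qquad
\tilde\nu=\frac1N\sum_i\frac\rho u(X_i)\,\delta_{X_i}.
\]
Thus $\check\xi$ and $\tilde\xi$ are the normalizations of $\check\nu$ and $\tilde\nu$, and $\nu g=F(g\rho/u)/N$.

\begin{lemma}\label{lem:compare}
We have $\check\nu(\pa)\le C$, $\E\|\nu-\tilde\nu\|_{\rm TV}\le Ck^{-1/2}$ and $\E\|\check\nu-\nu\|_{\rm TV}\le Cr$. Under A3 the last bound improves to $Cr^2$.
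\end{lemma}

\begin{proof}
No point lies in more than $k$ of the sets $\{d(X_i,\cdot)<\hat r_i/2\}$. Otherwise the center with the largest radius would have $k$ other samples at distance less than $\hat r_i$. Integrating against $U$ gives $\sum_i\hat r_i^m\le Ck$, which is the first claim.

Given $X_1=x$, the variable $V_1$ is the minimum of $L$ and $N$ times a Beta$(k,N-k)$ variable. The latter product has mean $k$ and variance at most $k$, which gives the second claim. Moreover, $V_1/k$ has bounded moments of every order, and the event $V_1=L$ has negligible probability by the binomial Chernoff bound.

The weight of $X_1$ in $\check\nu$ is $(\rho/u)(x)\,\kappa(x)\hat r_1^m/k$. On $\{V_1<L\}$ we have $V_1=NU(B(x,\hat r_1))$ and $\hat r_1\asymp r(V_1/k)^{1/m}$. By Lemma~\ref{lem:geometry}(i), the weights of $X_1$ in $\check\nu$ and $\nu$ then differ by at most $CN^{-1}(1+V_1/k)^3\theta(x,r)$. Under A3 we may replace $\theta(x,r)$ by $r^2$. Take expectations and sum over the samples.
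\end{proof}

The last lemma is the Lipschitz truncation argument for the planar matching lower bound, which we take from \cite{AST,BL}. Let $e_\omega(x)=e^{2\pi i\omega\cdot x}$ for $\omega\in\mathbb Z^m$. For a smooth even real function $\phi$ on $\T^m$, define the real vector field
\[
K_\phi=\sum_{\omega\ne0}\frac{\omega\,\hat\phi(\omega)}{2\pi i|\omega|^2}\,e_\omega .
\]

\begin{lemma}\label{lem:truncation}
Let $\sigma$ be a random finite signed measure on $\T^m$. Put
\[
Z=K_\phi*\sigma,\qquad \mathcal N=\sup\Big\{\sigma(g*\phi):\|g\|_\Lip\le1,\ \int g=0\Big\}.
\]
If $\E\int|Z|^2\ge c_1A^2$ and $\E\int|Z|^4\le C_1A^4$, then $\P(\mathcal N\ge c_2A)\ge c_2$, where $c_2>0$ depends only on $c_1$, $C_1$ and $m$.
\end{lemma}

\begin{proof}
We have $Z=\nabla\psi$ for a smooth $\psi$ whose Laplacian is $\phi*\sigma$ minus its mean. Integration by parts gives $\mathcal N=\sup_{\|g\|_\Lip\le1}\int Z\cdot\nabla g\le\|Z\|_2$.

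Let $M$ be the Hardy--Littlewood maximal function of $|Z|$. The standard inequality $|\psi(x)-\psi(y)|\le C|x-y|(M(x)+M(y))$ shows that, for $\lambda>0$, there is a $C\lambda$-Lipschitz function $g$ equal to $\psi$ on $\{M\le\lambda\}$. On this set $\nabla g=Z$ almost everywhere. By the maximal inequality in $L^4$,
\[
\int|Z|^2=\int Z\cdot\nabla g+\int_{\{M>\lambda\}}Z\cdot(Z-\nabla g)\le C\lambda\mathcal N+C\lambda^{-2}\int|Z|^4 .
\]
Taking $\lambda$ to be a large multiple of $A$ gives $\E\mathcal N\ge cA$. Since $\E\mathcal N^2\le\sqrt{C_1}A^2$, the Paley--Zygmund inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:box} and~\ref{thm:torus}]
Define the seminorm $\D(\sigma)=\sup\{\sigma g:\|g\|_\Lip\le1,\ \xi g=0\}$. It is at most $C\|\sigma\|_{\rm TV}$, and $\W_1(\check\xi,\xi)=\D(\check\nu)/\check\nu(\pa)$. By Lemma~\ref{lem:compare},
\begin{equation}\label{eq:normalize}
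c\,\D(\check\nu)\le\W_1(\check\xi,\xi)\le\D(\check\nu)+C|\check\nu(\pa)-1|.
\end{equation}
Since $\rho$ is bounded, balls of radius $cN^{-1/m}$ around $N$ points carry at most half of $\xi$. Hence
\begin{equation}\label{eq:quantization}
\W_1(\sigma,\xi)\ge cN^{-1/m}\quad\text{for every probability measure $\sigma$ with at most $N$ atoms.}
\end{equation}
Let $\phi_\tau$ be the periodized Gaussian density with $\hat\phi_\tau(\omega)=e^{-\tau^2|\omega|^2}$.

\emph{Step 1: upper bounds.} We use Fourier smoothing as in \cite{BL}. A test function $g$ in the definition of $\D$ extends to a $1$-Lipschitz function on $\T^m$. It satisfies $\|g-g*\phi_\tau\|_\infty\le C\tau$ and $\sum_\omega(1+|\omega|^2)|\hat g(\omega)|^2\le C$. Since $\E\nu(\pa)\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:smoothing}
\E\D(\nu)+\E|\nu(\pa)-1|\le C\tau+C\Big(\sum_\omega\frac{e^{-2\tau^2|\omega|^2}}{1+|\omega|^2}\,\E|(\nu-\xi)e_\omega|^2\Big)^{1/2}.
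\end{equation}
Split $e_\omega\rho/u$ by a fixed Lipschitz partition of unity with small supports. Lemma~\ref{lem:transfer} and Proposition~\ref{prop:key}(i) apply to the real and imaginary parts of each piece. They give
\begin{equation}\label{eq:spectrum}
\E|(\nu-\xi)e_\omega|^2\le\frac CN\Big(\frac1k+r+\min\{1,r^2|\omega|^2\}\Big).
\end{equation}

On a box, take $\tau=r$. For $m=1$, $m=2$ and $m\ge3$ respectively, the sum in \eqref{eq:smoothing} is at most
\[
\frac CN\Big(\frac1k+r\Big),\qquad\frac CN\Big(\frac{\log N}k+1\Big),\qquad\frac CN\,r^{2-m}.
\]
Since $1/N\le r^m$, each is at most $C(r^2+\alpha(N)^2/k)$. Lemma~\ref{lem:compare} and \eqref{eq:normalize} now give the upper bound for $\check\xi$ in Theorem~\ref{thm:box}.

Under A3 with $k\le\sqrt N$, take $\tau=N^{-1/2}$. Then $r\log N\le C$, and the sum is at most $CN^{-1}(k^{-1}\log N+1+\log k)$. Replacing $\nu$ by $\check\nu$ costs $Cr^2\le CN^{-1/2}$. This gives the upper bound in Theorem~\ref{thm:torus}. The case $\omega=0$ of \eqref{eq:spectrum} also gives
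\begin{equation}\label{eq:mass}
\E|\check\nu(\pa)-1|\le CN^{-1/2}.
\end{equation}

\emph{Step 2: the boundary.} Let $\pa$ be a box. The measure $\E\check\nu$ has density $\rho\beta$, where
\[
\beta(x)=\frac{N\kappa(x)}k\,\E[\hat r_1^m\mid X_1=x].
\]
On $\{V_1<L\}$, Lemma~\ref{lem:geometry}(ii) gives $N\kappa(x)\hat r_1^m\ge V_1(1-C\hat r_1)$. The moment bounds in the proof of Lemma~\ref{lem:compare} then give $\beta\ge1-Cr$ everywhere.

Suppose that $\ell(x)\le c'r$, with $c'$ small. On $\{k/2\le V_1<L\}$, Lemma~\ref{lem:geometry}(ii) gives $N\kappa(x)\hat r_1^m\ge\frac43V_1$. This event contributes at least $k/2$ to the mean of $V_1$, up to a negligible term. Hence $\beta(x)\ge\frac76-Cr\ge1.1$.

Take $g=(a-\ell)_+$, so that $\xi g\le Ca^2$. Lemma~\ref{lem:compare} gives $\E\check\nu(\pa)\le1+Cr$. If $c'r\le a/2$, then
\[
\E\D(\check\nu)\ge\E\check\nu(g-\xi g)=\int g(\beta-1)\rho\,dx-(\xi g)\big(\E\check\nu(\pa)-1\big)\ge r(ca-Ca^2).
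\]
Choose $a$ small, and then $c_0$ small. By \eqref{eq:normalize},
\begin{equation}\label{eq:boundary}
\E\W_1(\check\xi,\xi)\ge cr .
\end{equation}

\emph{Step 3: large scales.} Suppose that $m=1$ and $k\le N^{1/3}$, or that $m=2$ and $k\le\log N$. We show that
\begin{equation}\label{eq:large}
\E\D(\nu)\ge cA,\qquad A=\alpha(N)/\sqrt k .
\end{equation}
Fix a smooth nonzero $\chi\ge0$ supported in a small ball in the interior of $\pa$. For a function $g$ on $\T^m$, put
\[
g^\circ=\chi\cdot\Big(g-\frac{\xi(\chi g)}{\xi\chi}\Big),\qquad\sigma g=\frac1NF\Big(\frac{g^\circ\rho}u\Big).
\]
Then $\xi g^\circ=0$ and $\|g^\circ\|_\Lip\le C\|g\|_\Lip$. Let the points first be Poisson, so that $\E\sigma g=0$. We apply Lemma~\ref{lem:truncation} with $\phi=\phi_\tau$, where $\tau=1$ if $m=1$ and $\tau=N^{-1/10}$ if $m=2$. The Fourier series of $K=K_\phi$ gives
\[
\|K\|_2^2\asymp N\alpha(N)^2,\qquad\|K\|_\infty\le C\tau^{-1},\qquad\|K\|_\Lip\le C\tau^{-2}.
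\]
The same upper bounds hold for the components of $K(y-\cdot)^\circ\rho/u$. By parts (i) and (iii) of Proposition~\ref{prop:key},
\[
\E|Z(y)|^2\le CA^2+\frac CN(r\tau^{-2}+r^2\tau^{-4})\le CA^2,\qquad
\E|Z(y)|^4\le CA^4+\frac C{(kN)^2}\cdot\frac{L^3}{N\tau^4}\le CA^4 .
\]

For the lower bound on the second moment, note that
\[
\|e_\omega^\circ\|_2^2\ge\int\chi^2-\frac{|\int\chi^2e_\omega|^2}{\int\chi^2}.
\]
The right side is positive for each $\omega\ne0$, and it tends to $\int\chi^2$ as $|\omega|\to\infty$. So it is bounded below. In our range, $r\sqrt k$ and $r/\tau$ tend to zero. Proposition~\ref{prop:key}(ii), applied to real and imaginary parts, thus gives $\E|\sigma e_\omega|^2\ge c/(kN)$ for $0<|\omega|\le1/\tau$. By Parseval's identity, $\E\int|Z|^2\ge cA^2$.

Lemma~\ref{lem:truncation} gives $\P(\mathcal N\ge cA)\ge c$. This event depends only on the points near the support of $\chi$. By Lemma~\ref{lem:transfer} it also has probability bounded below for the independent samples. For those samples $\sigma g=\nu g^\circ$, so that $\mathcal N\le C\D(\nu)$. This proves \eqref{eq:large}.

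On a box, \eqref{eq:large}, \eqref{eq:normalize} and Lemma~\ref{lem:compare} give $\E\W_1(\check\xi,\xi)\ge cA-Cr$. A suitable convex combination with \eqref{eq:boundary} gives $\E\W_1(\check\xi,\xi)\ge c(A+r)$. For all other values of $m$ and $k$ we have $A\le Cr$, so \eqref{eq:boundary} suffices. This proves the claim for $\check\xi$ in Theorem~\ref{thm:box}.

Under A3 the comparison costs only $Cr^2$, which is $o(A)$ for $k\le\log N$. For larger $k$ we have $A\le N^{-1/2}$, and \eqref{eq:quantization} applies. So $\E\W_1(\check\xi,\xi)\ge c\sqrt{(\log N)/(kN)}$ throughout the range of Theorem~\ref{thm:torus}.

\emph{Step 4: small scales on the torus.} It remains to prove the lower bound $cA$ with $A=\sqrt{(\log k)/N}$. By \eqref{eq:quantization} we may assume that $k$ exceeds a large constant. Apply Lemma~\ref{lem:truncation} to $\sigma=\tilde\nu-\xi$ and $\phi=\phi_{N^{-1/2}}-\phi_r$. Now $\|K_\phi\|_2^2\asymp\log k$ and $\|K_\phi\|_\infty\le C\sqrt N$. For $\omega\ne0$,
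\[
\E|\sigma e_\omega|^2=\frac1N\Big(\int\frac{\rho^2}u-|\xi e_\omega|^2\Big)\ge\frac cN,
\]
because $\int\rho^2/u\ge1$ and $|\xi e_\omega|\le1-\min\rho$. Hence $\E\int|Z|^2\ge cA^2$. Since $Z(y)$ is an average of independent centered vectors,
\[
\E|Z(y)|^4\le CN^{-2}\|K_\phi\|_2^4+CN^{-3}\|K_\phi\|_\infty^2\|K_\phi\|_2^2\le CA^4 .
\]
Thus $\E\mathcal N\ge cA$. If $g$ is $1$-Lipschitz, then $g*\phi$ is $2$-Lipschitz and is bounded by $Cr$. Consequently
\[
\mathcal N\le2\D(\check\nu)+Cr\,|\check\nu(\pa)-1|+Cr\,\|\tilde\nu-\check\nu\|_{\rm TV}.
\]
By \eqref{eq:mass} and Lemma~\ref{lem:compare}, the last two terms have mean at most $Cr(N^{-1/2}+k^{-1/2}+r^2)\le CN^{-1/2}$. For large $k$ this is absorbed by $cA$. With \eqref{eq:normalize}, this proves the claim for $\check\xi$ in Theorem~\ref{thm:torus}.

\emph{Step 5: exact weights.} Since $\tilde\nu(\pa)\asymp1$, we have $\W_1(\tilde\xi,\xi)\asymp\D(\tilde\nu)$. The upper bound follows from \eqref{eq:smoothing} for $\tilde\nu$, with $\tau=N^{-1/m}$ and $\E|(\tilde\nu-\xi)e_\omega|^2\le C/N$. For $m\ge3$ the lower bound is \eqref{eq:quantization}. For $m\le2$, the Poisson sum $\sum_{x\in\Pi}g(x)$ has mean $\Lambda g$, variance $\Lambda g^2$ and fourth cumulant $\Lambda g^4$. It therefore satisfies Proposition~\ref{prop:key} with $k=1$. The proof of \eqref{eq:large} then gives $\E\D(\tilde\nu)\ge c\alpha(N)$.
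\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Every density $u$ in Algorithm~\ref{alg} is at least $q/\mathrm{vol}(\pa)$. Its Lipschitz norm, or its $C^2$ norm, is bounded in terms of the kernel. So Theorem~\ref{thm:box} or~\ref{thm:torus} applies to the weighted sample of each iteration, conditionally on the past, with the same constants.

The Hilbert curve is a $(1/m)$-H\"older map from $[0,1]$ onto $\pa$. By H\"older's inequality, the ordered samples satisfy $\sum_i|X_{i+1}-X_i|\le CN^{1-1/m}$. Summation by parts shows that resampling changes the integral of a $1$-Lipschitz function by at most
\[
\sum_{i<N}\Big|S_i-\frac{\lfloor NS_i\rfloor}N\Big|\,|X_{i+1}-X_i|\le CN^{-1/m}.
\]
Every rate in the two theorems is at least $cN^{-1/m}$, so the upper bounds persist. The lower bounds persist up to a loss of $CN^{-1/m}$. A convex combination with \eqref{eq:quantization} removes this loss.
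\end{proof}

\section{Examples}\label{sec:examples}

We apply the theorems to the models considered in \cite{RZQ}. The theorems give orders of magnitude. We have not optimized the constants or run simulations, so they do not single out a value of $k$ for a given $N$.

\begin{example}[Torus]
Let
\[
f(\theta,\psi)=\big((1+0.9\cos\theta)\cos\psi,\ (1+0.9\cos\theta)\sin\psi,\ 0.9\sin\theta\big),
\]
with both angles periodic. Both targets used in \cite{RZQ} are smooth and positive on this surface. With a wrapped $C^2$ kernel, Algorithm~\ref{alg} has error of order $\sqrt{(\log\log N)/N}$ for $k=\lceil\log N\rceil$. The same holds for every $k$ between $\log N/\log\log N$ and a fixed power of $\log N$. Exact weights give $\sqrt{(\log N)/N}$.

If the angles are restricted to $[0,\pi]^2$, the surface acquires a boundary and Theorem~\ref{thm:box} applies. The choice $k=\lceil\log N\rceil$ then gains nothing over the exact weights, and $k$ should be reduced to order $\sqrt{\log N}$.
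\end{example}

\begin{example}[Exponential Model]
The curve $f(\theta)=(e^{-\theta},e^{-2\theta},e^{-4\theta})$ satisfies A1 on every compact interval. For the uniform target, $k=\lceil N^{1/3}\rceil$ gives error of order $N^{-2/3}$, whereas the exact weights give $N^{-1/2}$.

The two-parameter model $f(\theta_1)+f(\theta_2)$ satisfies A1 on every rectangle that avoids the diagonal. There the best rate is $N^{-1/2}(\log N)^{1/4}$. On the full square used in \cite{RZQ}, this model is two-to-one and singular on the diagonal, and our theorems do not apply.
\end{example}

\begin{example}[Enzymatic Network]
The differential equation example in \cite{RZQ} has two parameters in a rectangle and uses $N=1000$ with $k=5$. The analysis given there suggests $k\approx N^{2/3}=100$. We have not verified A1 for this model. If it holds, Theorem~\ref{thm:box} supports the smaller choice, since the best $k$ grows only like $\sqrt{\log N}$.
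\end{example}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
By A1 and Taylor's theorem,
\[
d(x,x+w)=|Df(x)w|+O(|w|^2),\qquad|Df(x)w|\asymp|w|,
\]
uniformly in $x$. For a unit vector $e$, the derivative of $d(x,x+se)^2$ in $s$ is $2s|Df(x)e|^2+O(s^2)$, which is positive for small $s>0$. Small spheres therefore have measure zero. Small annuli are nonempty and relatively open, so they have positive measure. This gives the continuity and strict monotonicity in (i).

The ellipsoid $E_t=x+\{w:|Df(x)w|\le t\}$ has volume $\Gamma_mt^m/J(x)$. The ball $B(x,t)$ lies between $\pa\cap E_{t-Ct^2}$ and $\pa\cap E_{t+Ct^2}$. Since $u$ is Lipschitz,
\[
U(B(x,t))=\kappa(x)t^m(\vartheta+O(t)),
\]
where $\vartheta$ is the fraction of $E_t$ that lies in $\pa$. We have $\vartheta=1$ if $\ell(x)\ge Ct$. By the central symmetry of $E_t$, we also have $\vartheta\le\frac12+C\ell(x)/t$. This proves (ii) and the first expansion in (i).

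Under A3,
\[
d(x,x+se)=s|Df(x)e|+s^2a_1(e)+O(s^3),\qquad a_1(e)=\frac{\langle Df(x)e,D^2f(x)(e,e)\rangle}{2|Df(x)e|}.
\]
The function $a_1$ is odd. So $B(x,t)$ extends in direction $e$ to the distance $t/|Df(x)e|+t^2a_2(e)+O(t^3)$, with $a_2$ odd. Also $u(x+se)=u(x)+s\nabla u(x)\cdot e+O(s^2)$. When we integrate in polar coordinates, both terms of order $t^{m+1}$ are odd in $e$ and integrate to zero. This proves the second expansion in (i).

For (iii), let $s>0$ and put $t=(s/N)^{1/m}$. Then $\theta(z,t)\le(1+s/k)^2\theta(z,r)$, so it suffices to prove the bounds with error $Cs\,\theta(z,t)$. If $\ell(z)\le C't$, for any fixed $C'$, they are trivial: $\theta(z,t)$ is bounded below and all the quantities are $O(s)$.

Otherwise, for $C'$ large, every $x$ with $v(x,z)\le s$ or $v(z,x)\le s$ satisfies $d(x,z)\le Ct$ and $\ell(x)\ge\ell(z)/2$. Since $\kappa$ is Lipschitz, (i) shows that $v(x,z)/v(z,x)=1+O(\theta(z,t))$ for these $x$. As $\Lambda\{x:v(z,x)\le s'\}=s'$ for $s'\le cN$, the first claim follows.

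For the second claim, put $e=(f(y)-f(z))/d(y,z)$. Taylor's theorem gives $\langle Df(z)(y-z),e\rangle\ge c|y-z|$, so that $|Df(z)^Te|\ge c$. Moreover,
\[
\langle f(z+w)-f(z),e\rangle=\langle w,Df(z)^Te\rangle+O(|w|^2).
\]
Within distance $Ct$ of $z$, the set $\pa_{z,y}$ thus differs from a half-space through $z$ only inside a slab of width $O(t^2)$. Such a half-space bisects every ellipsoid centered at $z$. Hence $\pa_{z,y}$ carries $s/2+O(st)$ of the $\Lambda$-measure of $\{x:v(z,x)\le s\}$. The comparison between $v(x,z)$ and $v(z,x)$ completes the proof.
\end{proof}

\end{document}
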